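\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}
\newcommand{\tri}{\triangle}
\newcommand{\F}{\mathcal F}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title[Quantization on equilateral triangles]{Quantization on equilateral triangles:
boundary cells, dislocations and the row conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal sets of $n$-means for the uniform distribution on an equilateral triangle. Let $k\geq0$ be the excess of the number of Voronoi cells along the boundary over $3\sqrt{2n}$. We show that all but $O(1+k)$ cells are hexagons or boundary pentagons, and we find the quantization error to within $O((1+k)n^{-2})$. The formula contains the logarithm of the distance from $n$ to the triangular numbers. If $k$ stays bounded, which we do not prove, then for almost all $n$ an optimal set is a single crystal with one dislocation, apart from boundedly many local defects, and we determine its rows. Without any assumption on $k$, we deduce that the row arrangement proposed by Dettmann and Roychowdhury is not optimal for a set of $n$ of lower density greater than $0.18$.
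\end{abstract}
\maketitle

\section{Introduction}

Quantization asks how well a probability distribution can be imitated by finitely many points. The question is basic in data compression and in clustering; see \cite{GL} for the general theory. Let $P$ be the uniform distribution on an equilateral triangle of side one. Its $n$th \emph{quantization error} is
\[V_n=\inf\Big\{\int\dist(x,\alpha)^2\,dP(x):\ \alpha\subset\mathbb R^2,\ \operatorname{card}\alpha\leq n\Big\},\]
and a minimizer is an \emph{optimal set of $n$-means}. We call the points of $\alpha$ \emph{sites}. The part of the triangle nearest to a site is its \emph{cell}. The following is standard \cite{GL}.

\begin{prop}\label{centroid}
Optimal sets exist and have exactly $n$ sites. Each site is the centroid of its cell.
\end{prop}

Fejes T\'oth's moment theorem \cite{FT} gives $V_n\sim5/(72n)$, and its stable forms \cite{Gr,BPT} show that most cells are nearly regular hexagons. These estimates leave room for order $\sqrt n$ exceptional cells. They do not say whether the hexagons form one crystal, or how that crystal adjusts to a given $n$. On the hexagonal torus, where there is no boundary, the bound $O(n^{1/4})$ for the number of non-hexagons is proved in \cite{TCL}.

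Dettmann and Roychowdhury \cite{DR} proposed a precise picture for the triangle. Write
\[n=\tfrac12\nu(\nu+1),\qquad \nu=N+h,\qquad N\in\mathbb N,\quad 0\leq h<1,\]
and let $d_n$ be the distance from $n$ to the nearest triangular number. For $h=0$ they bounded $V_n$ by means of a triangular array. For $h>0$ there are two ways of arranging $n$ points in rows.
\begin{itemize}
\item \emph{Type $+$.} Take rows of lengths $1,\dots,N$, and add a point to each of the last $n-N(N+1)/2$ rows.
\item \emph{Type $-$.} Take rows of lengths $1,\dots,N+1$, and remove a point from each of the last $(N+1)(N+2)/2-n$ rows.
\end{itemize}
Their Conjecture 6.2 starts from the nearest triangular number, so it changes type at $h=\frac12+o(1)$. It asserts that this arrangement is optimal for a set of $n$ of density greater than $\frac12$.

In this paper we show that one count controls the structure of an optimal set. Let $m$ be the number of sides of cells that lie on the boundary of the triangle, and put
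\[k=\max(0,\ m-3\sqrt{2n}).\]
Both row arrangements have $k=O(1)$. In Theorem~\ref{main1} we prove, for every $n$ and every optimal set, that there are $O(1+k)$ exceptional cells and that
\[V_n=\frac5{72n}+\Big(\frac{5\sqrt2}{48}-\frac{7\sqrt{42}}{324}\Big)\frac1{n^{3/2}}
+\frac5{156\sqrt3\,\pi}\,\frac{\log(1+d_n)}{n^2}+O\Big(\frac{1+k}{n^2}\Big).\]
The first two terms agree with the upper bound in \cite[Theorem 6.3]{DR}. In Theorem~\ref{main2} we describe the optimal sets with bounded $k$, for large $n$ with $h$ away from $0$, $1$ and a threshold $h_*\approx0.313$. They contain one dislocation, which lies asymptotically on a median, and their type changes at $h_*$ rather than at $\frac12$. Corollary~\ref{fail} needs no hypothesis on $k$: the arrangement proposed in \cite{DR} is not optimal for a set of $n$ of lower density at least $\frac12-h_*$.

We have not proved that $k$ is bounded, so the conjecture of \cite{DR} is not settled here. If $k$ is bounded, then their rule is correct, up to boundedly many local defects, with density exactly $\frac12+h_*$.

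The division of cells into right triangles goes back to proofs of the moment theorem \cite{FT,N}, and its grouping by Delaunay triangles appears in \cite{EGMN}. We add an exact inequality at the boundary. The lower bound on annuli follows ideas of Jerrard and Sandier for vortices \cite{J,S}, carried over to dislocations in \cite{DGP}. The comparison of types uses a renormalized energy in the sense of \cite{BBH,CL}. We also use the rigidity estimate of M\"uller, Scardia and Zeppieri \cite{MSZ}, whose curl-free case is due to Friesecke, James and M\"uller \cite{FJM}.

\begin{prop}\label{rigid}
Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. For every $\beta\in L^2(\Omega;\mathbb R^{2\times2})$ whose curl is a finite measure, there is $R\in SO(2)$ with
\[\|\beta-R\|_{L^2}\leq C\big(\|\dist(\beta,SO(2))\|_{L^2}+|\curl\beta|(\Omega)\big).\]
The constant depends only on the shape of $\Omega$.
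\end{prop}

\section{Some basic results relating to Voronoi cells}

Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$. Put
\begin{gather*}
a=\frac{\sqrt7}6,\qquad\mu=\frac5{18},\qquad\lambda=\frac{5\sqrt3}{72},\qquad\kappa=\frac5{156\pi},\\
\gamma=\frac\lambda6-\frac\pi{162}=0.000654\ldots,\quad
\tau=\frac a{27}=0.016331\ldots,\quad
\sigma=\frac a6-\frac\lambda2=0.013352\ldots.
\end{gather*}
We enlarge the triangle to a triangle $\tri$ with horizontal bottom side and side length $L=\nu-1+2\sqrt3a$. When $h=0$ it holds an array of spacing one at distance $a$ from the sides, as in \cite{DR}. For an $n$-point set let
\[\F(\alpha)=\int_\tri\big(\dist(x,\alpha)^2-\mu\big)dx+\lambda n-3\tau L+3\sigma\nu .\]
Since $L=\sqrt{2n}+O(1)$, scaling gives
\begin{equation}\label{scale}
V_n=\frac5{72n}+\frac{\sqrt6(\tau-\sigma)}{n^{3/2}}+\frac{\min\F+O(1)}{\sqrt3\,n^2}.
\end{equation}

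A side of a cell is a \emph{base} if it lies on $\partial\tri$, and an \emph{edge} otherwise. Where more than three sides meet, we triangulate the polygon of nearest sites and insert the corresponding edges of length zero. If an edge ends at a corner of $\tri$, we insert a base of length zero; this changes $m$ by at most three. Now every vertex except the corners has degree three, and by Euler's formula there are $3n$ edges and bases in all.

Let $w$ be an end of a side. Let $p$ be the distance from the site to the line of the side. Let $z$ be the distance from $w$ to the foot of the perpendicular, counted positive in the direction of the side. If $z'$ belongs to the other end, then $z+z'$ is the length of the side. The side is \emph{obtuse} if $z$ or $z'$ is negative. With $q^2=p^2+z^2$, define
\[T(p,z)=\frac{pz}2\Big(\frac{p^2}2+\frac{z^2}6-\mu\Big)+\frac1{54}\arctan\frac zp,\qquad S=T+\frac\gamma2 .\]
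Then
\begin{equation}\label{dT}
\partial_zT=\frac p{4q^2}\Big(q^2-\frac13\Big)\Big(q^2-\frac29\Big).
\end{equation}
The polynomial part of $T$ is the signed integral of $(\text{squared distance}-\mu)$ over the right triangle formed by the site, the foot and $w$. The angles at a site sum to $2\pi$, and $\lambda=2\pi/54+6\gamma$. Therefore
\begin{equation}\label{ident}
\F+3\tau L-3\sigma\nu=\sum_{\text{edges}}2\big(S(p,z)+S(p,z')\big)+\sum_{\text{bases}}\big(T(p,z)+T(p,z')+2\gamma\big).
\end{equation}

\begin{lemma}\label{sos}
For $z\geq0$ we have $S(p,z)\geq0$, with a single, nondegenerate zero at $(\frac12,\frac1{2\sqrt3})$. An obtuse side satisfies $S(p,z)+S(p,z')\geq\gamma/2$.
\end{lemma}

\begin{proof}
Let $\varphi=2\arctan(z/p)$ and $g(\varphi)=3\sin\varphi/(2+\cos\varphi)$. Completing the square gives
\begin{equation}\label{square}
2S=g(\varphi)\Big(\frac{q^2(2+\cos\varphi)}6-\frac\mu2\Big)^2+\Gamma(\varphi),
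\end{equation}
where
\[\Gamma(\varphi)=\frac{\mu^2}4\big(g(\tfrac\pi3)+g'(\tfrac\pi3)(\varphi-\tfrac\pi3)-g(\varphi)\big).\]
Since $g''=-6\sin\varphi(1-\cos\varphi)/(2+\cos\varphi)^3<0$, the first claim follows.

For the second, it suffices to show that the negative part of $\partial_zT$ has integral at most $\gamma/2$ over $z\geq0$. If $p^2\geq\frac29$, that integral is $-\min_{z\geq0}T\leq\gamma/2$. If $p^2\leq\frac29$, it increases with $p$, as one sees by taking $q$ as the variable in \eqref{dT}.
\end{proof}

\begin{lemma}\label{apriori}
Let $\alpha$ be optimal. Its sites are $c$-separated, and $\dist(x,\alpha)\leq2$ on $\tri$. At distance more than $10$ from the corners, $\dist(x,\alpha)\leq\frac54$, and a site is at least $\frac1{12}$ from the line of its base.
\end{lemma}

\begin{proof}
All terms on the right of \eqref{ident} are nonnegative, and those of the bases are at least $\gamma$. Their sum is $O(\sqrt n)$, because $V_n\leq5/(72n)+O(n^{-3/2})$ by \cite{DR}. Hence some cell is a regular hexagon of width one up to $o(1)$, and some vertex has three such nearly perfect edges. Deleting the site of that cell raises the integral by at most $\sqrt3/6+o(1)$. Inserting a site at that vertex lowers it by at least $\sqrt3/36-o(1)$.

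If $\dist(x,\alpha)\geq q$, a new site at $x$ saves at least $(q-r)^2-r^2$ at distance $r<q/2$ from $x$. This totals $\pi q^4/72$ over a sector of angle $\pi/3$, and $\pi q^4/24$ over a half disc. Comparison with $\sqrt3/6$ gives both bounds on $\dist(x,\alpha)$.

By Proposition~\ref{centroid}, deleting a site costs at most the area of its cell times the squared distance to the nearest site. This must be at least $\sqrt3/36-o(1)$, which gives the separation. Suppose that the cell has a base and that its centroid has height $y$. By convexity the cell lies below height $3y$, so there is another site within $4y$. Its width is at most $\frac52$, so its area is at most $5y$. Thus $80y^3\geq\sqrt3/36-o(1)$, and $y\geq\frac1{12}$.
\end{proof}

Put $U(y,x)=T(y,x)-\tau x$. At a boundary vertex, let $(y_1,x_1)$ and $(y_2,x_2)$ be the coordinates of the two bases, and $(p,z)$ those of the edge. Here $z>0$. Define
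\[W_\partial=U(y_1,x_1)+U(y_2,x_2)+2S(p,z)+2\gamma+\sigma .\]

\begin{lemma}\label{wall}
Assume the bounds $\frac54$ and $\frac1{12}$ of Lemma~\ref{apriori}.

$(i)$ If $x_1,x_2\geq0$, then $W_\partial\geq0$, with a single, nondegenerate zero at $x_i=\frac12$, $y_i=a$.

$(ii)$ If $x\geq0$, then $U(y,x)\geq-0.00844$.

$(iii)$ An obtuse base satisfies $U(y,x)+U(y,x')\geq-0.0122$.
\end{lemma}

\begin{proof}
$(i)$ Let $x,y$ be the means of the $x_i$ and of the $y_i$. Let $\vartheta$ be the angle between the edge and the normal to the boundary. Then $x=p\cos\vartheta$, $y=z\cos\vartheta$, $x_{1,2}=x\mp y\tan\vartheta$ and $y_{1,2}=y\pm x\tan\vartheta$. The four arctangents sum to $\pi$, and we obtain
\[W_\partial=\frac a6-2\tau x+2xy\Big(\frac{x^2+y^2}3-\mu\Big)+\frac23xy(3x^2-y^2)\tan^2\vartheta .\]
Suppose that $y^2\leq3x^2$, so that the last term is nonnegative. Put $\eta=(\mu-x^2/3)_+^{1/2}$. The minimum of the other terms over $y$ is $a/6-2x(\frac23\eta^3+\tau)$. Its derivative in $x$ is $-2(\frac83\eta^3-\frac59\eta+\tau)$. This cubic has two positive roots, both simple: $\eta=a$, and one below $0.03$. So on $[0,\frac54]$ the minimum occurs at $x=\frac12$, where it is zero, or at $x=\frac54$, where it is positive. The Hessian in $(x,y,\vartheta)$ at the zero is positive definite.

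Suppose that $\theta=x/y<1/\sqrt3$. Since $x_i\geq0$, we have $\tan^2\vartheta\leq\theta^2$. Using $y\leq y^2+\frac14$,
\[W_\partial\geq\frac a6+2\theta\big((\tfrac13+\theta^4)y^4-(\mu+\tau)y^2-\tfrac\tau4\big)
\geq\frac a6-\frac{3\sqrt3}8(\mu+\tau)^2-\frac\tau{2\sqrt3}>0.01 .\]

$(ii)$ Put $v=y/x\geq\frac1{15}$. Use $x\leq0.8x^2+0.3125$ and minimize over $x^2$. With $\eta=0.0941>5.76\tau$, this gives
\[U\geq f(v)-0.3125\tau,\qquad f(v)=\frac{\operatorname{arccot}v}{54}-\frac{25(v+\eta)^2}{432v(3v^2+1)} .\]
The product $432v^2(1+v^2)(3v^2+1)^2f'(v)$ equals
\[3v^6+300\eta v^5+(2+225\eta^2)v^4+300\eta v^3-(33-250\eta^2)v^2+25\eta^2 .\]
By Descartes' rule this has at most two positive roots. It changes from negative to positive in $(0.67,0.68)$, where $|f'|<0.0002$. As $f(\frac1{15})>0$ and $f(0.68)>-0.003333$, we have $f>-0.003335$. Finally, $0.3125\tau<0.005104$.

$(iii)$ The sum is at least $-\int_0^\infty(\tau-\partial_xT(y,x))_+dx$. If $y\geq0.4$, the integrand vanishes for $q^2\geq0.6$, so the integral is at most $\tau\sqrt{0.44}+\gamma/2<0.0122$. If $y\leq0.4$, then by \eqref{dT} the integrand is at most
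\[\Big(\tau_1-\frac y4\big(q-\sqrt{2/27}/q\big)^2\Big)_+,\qquad\tau_1=0.0175 .\]
Write $dx=dq+(dx-dq)$, where the second measure is positive with mass $y$. For even $F$ and $A>0$ one has $\int_0^\infty F(q-A/q)\,dq=\int_0^\infty F$. So the integral is at most $\tau_1(y+\frac43\sqrt{\tau_1/y})$. This is convex in $y$, and is below $0.0122$ at $y=\frac1{12}$ and at $y=0.4$.
\end{proof}

At an interior vertex put $W=2\sum S(p,z)$, summed over its three edges. If no side at a vertex is obtuse, the right triangles at that vertex form its \emph{face}. This is a Delaunay triangle, or a trapezoid between two sites and the boundary.

\begin{prop}\label{local}
For an optimal set there are numbers $e(w)\geq0$, attached to the vertices and determined by the nearby sites, such that
\begin{equation}\label{FE}
\F=E-\sigma(m-3\nu)+O(1),\qquad E=\sum_we(w).
\end{equation}
The $O(1)$ term is determined by the sites near the corners. If $e(w)$ is below an absolute constant, then $w$ has a face and $e(w)$ equals $W$ or $W_\partial$. That face is within $C\sqrt{e(w)}$ of a unit equilateral triangle or of a $1\times a$ rectangle.
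\end{prop}

\begin{proof}
The bases have total length $3L$, so $\tau$ can be moved into their terms in \eqref{ident}. Give $\sigma+2\gamma$ to each boundary vertex. Give each term $2S$ or $U$ of a non-obtuse side to its own vertex. Share the two terms $U$ of an obtuse base equally between its ends.

The negative end of an obtuse edge is an interior vertex whose Delaunay triangle is obtuse. The other two edges at that vertex have $\varphi_1+\varphi_2>\pi$. By \eqref{square} and convexity, $S_1+S_2\geq\Gamma(\pi/2)>0.0008$. Transfer a total of $0.0016$ from these two edges to the obtuse edge, in proportion to $S_1$ and $S_2$. The terms of non-obtuse edges stay nonnegative. An obtuse edge pays at most $0.0016$ at its other end, and nothing if that end is on the boundary. By Lemma~\ref{sos} it retains at least $\gamma$, and at least $\gamma+0.0016$ in the boundary case. Give $10^{-5}$ of this to its negative end, and the rest to the other end.

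By Lemma~\ref{wall}, a boundary vertex with an obtuse edge now has at least
\[\sigma+2\gamma-2(0.00844)+\gamma+0.0016-10^{-5}>10^{-5}.\]
One with an obtuse base has at least $\sigma+2\gamma-0.00844-0.0061>10^{-5}$. So every vertex with an obtuse side has at least $10^{-5}$, and every other vertex has $W$ or $W_\partial$. Within distance $20$ of the corners we put $e(w)=1$ instead, and absorb the difference in the $O(1)$ term. The last claim follows from the nondegeneracy in Lemmas~\ref{sos} and \ref{wall}.
\end{proof}

\begin{note}
Formula \eqref{FE}, with the same rule for $e$, holds for any separated set in the interior of $\tri$ with bounded cells. The explicit bounds $\frac54$ and $\frac1{12}$ were needed only for the lower bounds on $e$.
\end{note}

Fix a small $\delta>0$. A vertex is \emph{regular} if $e(w)<\delta$, and \emph{bad} otherwise. A cell whose vertices are all regular is a hexagon, or a pentagon with one base. We regard $e$ as a measure, spread uniformly over each regular face, with an atom at each bad vertex.

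Let $\Lambda=\mathbb Z+e^{i\pi/3}\mathbb Z$. Map each regular triangle affinely to a triangle of $\Lambda$, and each regular trapezoid piecewise affinely to an adjoining $1\times a$ rectangle, preserving orientation. These maps fit together into local \emph{charts} $u$. Write $\omega(\beta)=\dist(\beta,SO(2))^2$. On a regular face, the density of $e$ is at least $c\,\omega(\nabla u)$.

A triangle with area $A$ and angles $\theta_i$ has
\[W=\frac{1+2\prod\cos\theta_i}{6\prod\sin\theta_i}A^2-\mu A+\frac\lambda2
=\frac\lambda2\Big[\Big(\frac{4A}{\sqrt3}-1\Big)^2+\frac4{15}\sum\big(\theta_i-\tfrac\pi3\big)^2\Big]+\text{cubic terms}.\]
Hence its density is $Q(\epsilon)+O(|\epsilon|^3)$, where $\epsilon=(\nabla u^T\nabla u)^{1/2}-I$ and
\[Q(G)=\tfrac5{36}(\tr G)^2+\tfrac1{12}\big|\sym G-\tfrac12(\tr G)I\big|^2 .\]
We write $Q(G,H)$ for the associated bilinear form.

\begin{lemma}\label{tangent}
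On a regular triangle, let $I+G$ be $\nabla u$ multiplied on the left by any rotation. For $|H|\leq1$, the density of $e$ is at least
\[2Q(G,H)-Q(H)+c\,\omega(I+G-H)-C|H|\big(|G|^2+|H|^2\big).\]
On a regular trapezoid the same holds after subtracting $C|H|^2$.
\end{lemma}

\begin{proof}
We have $Q(\epsilon)=2Q(\epsilon,H)-Q(H)+Q(\epsilon-H)$ and $\epsilon=\sym G+O(|G|^2)$. Moreover,
\[|\epsilon|^3\leq C\sqrt\delta\,|\epsilon-\sym H|^2+C|H|^3,\qquad
\omega(I+G-H)^{1/2}\leq|\epsilon-\sym H|+C|H|(|G|+|H|).\]
This proves the first claim for small $\delta$. On a trapezoid, use the lower bound $c|\epsilon|^2$ and Young's inequality.
\end{proof}

\section{Sets with one dislocation}

A \emph{phase} is a locally Lipschitz map $u$ from part of $\tri$ to $\mathbb C/\Lambda$ such that, on each side of $\tri$ with inward normal $\mathbf n$,
\[u\cdot\mathbf n\equiv-a\pmod{\sqrt3/2}.\]
The integral of $\nabla u$ around a hole is its \emph{Burgers vector} $b\in\Lambda$. A hole with $b\neq0$ is a \emph{dislocation}.

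Suppose that $u$ is defined off one point $x_0$, with $b=\pm1$. Let $s\in(0,1)$ be the height of $x_0$ divided by the height of $\tri$. Cut horizontally from $x_0$ to the right side, and lift $u$ to $\mathbb C$. The bottom, the left side and the upper part of the right side are mapped into three lines. These enclose a triangular array of $\Lambda$, say with $N'$ rows. The lower part of the right side is displaced outwards by $\ve\sqrt3/2$, where $\ve=\pm1$. We call $(N',\ve)$ the \emph{type} of $u$.

When $\nabla u$ is close to $I$ away from $x_0$, the $j$th row of zeros of $u$ has $j$ points if it passes above $x_0$, and $j+\ve$ points if it passes below. There are then $3N'+\ve$ bases. The divergence theorem gives
\begin{equation}\label{div}
\int_\tri\tr(\nabla u-I)=\frac{\sqrt3}2L\,(N'+\ve s-\nu).
\end{equation}
For a phase defined on all of $\tri$, the same holds with $\ve=0$.

The \emph{stress} of $H$ is the symmetric matrix $\Sigma$ with $\Sigma:G=2Q(G,H)$ for all $G$. If $\Sigma=\cof D^2\Phi$, then
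\begin{equation}\label{airy}
Q(H)=\frac{(\Delta\Phi)^2}{16\pi\kappa}-6\det D^2\Phi .
\end{equation}
We write $A(r,R)$ for an annulus with radii $r<R$. For $\Phi=(v\cdot x)\log|x|$, the integral of \eqref{airy} over $A(r,R)$ is $|v|^2\log(R/r)/(4\kappa)$. With $v\perp b$ and $|v|=2\kappa$, this is the stress of the classical edge dislocation with $|b|=1$ (see \cite{HL}). Its displacement gradient $G_b$ is odd, homogeneous of degree $-1$ and linear in $b$, and
\[\int_{A(r,R)}Q(G_b)=\kappa\log(R/r).\]

\begin{note}\label{sample}
Let $u$ be a smooth phase off $x_0$, with $|\nabla u-I|\leq C/r$ and $|\nabla^2u|\leq C/r^2$, where $r=|x-x_0|$. Away from $x_0$ and the corners, the zero set of $u$ has only regular faces. By Taylor's formula, the density of $e$ is $Q(\nabla u-I)+O(r^{-3})$ on the triangles and $O(r^{-2})$ on the trapezoids.
\end{note}

\begin{prop}\label{upper}
We have $\min\F\leq\kappa\log(1+d_n)+C$.
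\end{prop}

\begin{proof}
Write $n=N'(N'+1)/2+\ve d_n$. There is an affine phase with $N'$ rows and gradient $(1+O(1/L))I$. If $d_n$ is bounded, add or delete $d_n$ points in its zero set.

Otherwise, fix a map $f$ from the closed upper half plane, punctured at $i$, to $\mathbb C/\Lambda$, as follows. It is smooth, it vanishes at distance more than $\frac14$ from the segment $[0,i]$, its vertical component vanishes on the real axis, and its gradient near $i$ is $G_b(\cdot-i)$. Place the origin at the midpoint of the bottom side, and add $f(x/\ell)$ to the affine phase. Choose $b=\pm1$ so that the type is $(N',\ve)$. Take the zeros outside a fixed disc about $i\ell$, and fill that disc with a bounded net.

The number of rows below the disc is $2\ell/\sqrt3+O(\log\ell)$, and it changes by $O(1)$ when $\ell$ changes by one. So some $\ell\sim\sqrt3d_n/2$ gives $n+O(1)$ points. The support fits in $\tri$, since $\ell$ is at most about half the height. Correcting the number of points costs $O(1)$. Now $E=\kappa\log\ell+O(1)$ by Note~\ref{sample}, and $m=3\nu+O(1)$. Apply \eqref{FE}.
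\end{proof}

\section{The quantization error and the number of defects}

Let $\alpha$ be optimal. Repeated reflection of $\tri$ produces a flat torus $\mathbb T$ made of six triangles, whose sides we call \emph{walls}. Extend $e$ and the charts to $\mathbb T$ by reflection. Charts exist at distance more than $10$ from the bad vertices. Continuing a chart around a loop changes it by a rigid motion, the \emph{holonomy}, whose angle is a multiple of $\pi/3$.

Apply Proposition~\ref{rigid} to overlapping sectors of an annulus $A=A(r,2r)$ that carries charts. If $\int_A\omega(\nabla u)\leq cr^2$, the angle must vanish. The holonomy is then a translation $b$, and for some rotation $R$,
\begin{equation}\label{ann}
|b|^2+\int_A|\nabla u-R|^2\leq C\int_A\omega(\nabla u).
\end{equation}

We first remove the defects that have little energy. Constants that depend on the parameter $M$ below are written $C_M$.

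\begin{lemma}\label{clean}
For every $M$ there is $\rho_1$ such that the following holds for all sufficiently large $\rho_0$. There is a symmetric finite set $Z\subset\mathbb T$, containing the three corners, with
\[e\Big(\bigcup_{z\in Z}B(z,\rho_0)\Big)\geq M(|Z|-3).\]
The charts can be redefined symmetrically in disjoint discs of radius at most $\rho_1$, each containing a bad vertex, so that they exist on
$\Omega=\mathbb T\setminus\bigcup_ZB(z,3\rho_0)$.
Their Lipschitz constant is absolute. These discs occupy a fraction at most $\delta$ of every disc or wall segment of size at least $\rho_0$.
\end{lemma}

\begin{proof}
Among the bad vertices $x\in\tri$ with $e(B(x,\rho_0)\cap\tri)\geq M$, take a maximal $2\rho_0$-separated set. Add the corners and reflect to get $Z$.

Let $x$ be a bad vertex farther than $2\rho_0$ from $Z$. For $r=10^{2j+1}$, $j\geq0$, consider the annulus $A(r,30r)$. Centre it at $x$ if it then misses the walls, and at the nearest wall point if that is within $r$. At most one value of $j$ is omitted.

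Only $C_M$ of these annuli come within $10$ of a bad vertex. In the others, the holonomy lies in $\Lambda$, or is a product of reflections in two parallel lines, each at distance $a$ from a lattice row. So it is trivial or has length at least $c$. By \eqref{ann}, only $C_M$ of them have nontrivial holonomy. We thus find an annulus with $r\leq C_M$, free of bad vertices and with trivial holonomy.

Go through these vertices in order of decreasing $r$, discarding those that lie in an inner disc already chosen. The concentric discs of radius $2r$ are disjoint, because the annuli contain no bad vertex. In each disc, extend $u$ from the boundary circle linearly along radii, using its mean as the value at the centre. This preserves mirror symmetry. Any disc of radius $\rho_0/2$ meets at most $C_M$ of these discs, which gives the last claim.
\end{proof}

In particular, \eqref{ann} applies to every annulus $A(r,2r)\subset\Omega$ with $r\geq\rho_0$. Let $e'$ be the measure $e$ with its atoms halved.

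\begin{lemma}\label{annulus}
If $\rho_0$ is large, every annulus $A(r,R)\subset\Omega$ with $r\geq\rho_0$ and holonomy $b$ satisfies
\[e'(A(r,R))\geq\kappa\min(|b|^2,3)\log(R/r)-C,\]
with $C$ independent of $M$.
\end{lemma}

\begin{proof}
Assume $R\geq100r$, and work on $A=A(2r,R/2)$, centred at $0$. Apply \eqref{ann} on overlapping dyadic annuli. Rotate $u$ so that the outermost rotation is $I$, and put $G=\nabla u-I$. The rotations of neighbouring annuli of radius $t$ differ by at most $Ct^{-1}(\int\omega)^{1/2}$, the integral being taken over those annuli. Summing from the outside and using Young's convolution inequality gives
\begin{equation}\label{weighted}
\int_A\frac{|G|^2}{|x|}\leq C\int_A\frac{\omega(I+G)}{|x|}.
\end{equation}

Let $\Phi=(v\cdot x)\psi(\log|x|)$. Here $\psi$ is constant near the inner circle, is zero near the outer circle, and has slope $-1$ outside two end intervals of length one. Let $H$ be the symmetric matrix field with stress $\cof D^2\Phi$, so that $|H|\leq C/|x|$. Take $v\perp b$ with $|v|=2\kappa\min(|b|,\sqrt3)$. For the appropriate sign of $v$, Stokes' theorem and \eqref{airy} give
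\[\int_A2Q(G,H)\geq\frac{|v|^2}{2\kappa}\log\frac Rr-C,\qquad
\int_AQ(H)\leq\frac{|v|^2}{4\kappa}\log\frac Rr+C .\]

Integrate Lemma~\ref{tangent} over $A$ minus the discs of Lemma~\ref{clean}. The integral of $|H|^3$, and that of $|H|^2$ along the walls, are bounded. We have $\omega(I+G)\leq2\omega(I+G-H)+2|H|^2$. By \eqref{weighted}, the term $|H||G|^2$ is therefore absorbed by $c\,\omega(I+G-H)$, up to a constant and the contribution of the discs. Each disc causes a total error of at most $C\rho_1^2/\rho_0$. This is less than the mass of $e'$ at its bad vertex.
\end{proof}

\begin{theorem}\label{main1}
There is an absolute constant $C$ such that, for every $n$ and every optimal set of $n$-means,
\[-\frac{C(1+k)}{n^2}\leq V_n-\frac5{72n}-\Big(\frac{5\sqrt2}{48}-\frac{7\sqrt{42}}{324}\Big)\frac1{n^{3/2}}-\frac{5\log(1+d_n)}{156\sqrt3\,\pi n^2}\leq\frac C{n^2}.\]
All but $C(1+k)$ of the cells are interior hexagons or pentagons with one side on the boundary.
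\end{theorem}

\begin{proof}
We may assume that $n$ is large. Write $d=d_n$, and let $n_b$ be the number of bad vertices. By Proposition~\ref{upper} and \eqref{FE},
\begin{equation}\label{Eup}
E\leq\kappa\log(1+d)+\sigma k+C,\qquad m\geq3\nu-C\log(2+d).
\end{equation}
If $k\geq\log(2+d)$, the theorem follows from \eqref{scale}, \eqref{FE} and $E\geq\delta n_b$. So assume $k<\log(2+d)$. It is enough to prove
\begin{equation}\label{goal}
E\geq\kappa\log(1+d)+cn_b-C .
\end{equation}
Note that $|Z|\leq3+C\log(2+d)/M$.

\emph{Step 1: scales.} Let $r_j=10^{j+1}\rho_0$, $j\geq0$. Call $j$ \emph{quiet} if no distance between two points of $Z$ lies in $[r_j,100r_j]$. If $j$ is not quiet, the largest $r_j/3$-separated subset of $Z$ is strictly larger than the largest $101r_j$-separated subset. Hence at most $3|Z|$ levels are not quiet.

At a quiet level with $r_j\leq L/1000$, the set $Z$ splits into clusters of diameter less than $r_j$, more than $100r_j$ apart. By symmetry, the barycentre of a cluster is a corner, lies on a wall, or is more than $49r_j$ from the walls. Let $j_0$ be the first quiet level, so that $r_{j_0}\leq C_M10^{3|Z|}$. Remove the discs of radius $2r_{j_0}$ about its barycentres, and call the remaining set $\Omega_*$. For large $M$,
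\[Y:=C_M\big(\log(2+d)+|Z|^2r_{j_0}^2\big)\leq C_M\sqrt{2+d}.\]

\emph{Step 2: a global phase.} The holonomies around the removed discs are translations. So the charts define a map $u:\Omega_*\cap\tri\to\mathbb C/\Lambda$.

Along each segment of $\Omega_*\cap\partial\tri$, the map $u$ runs along a line at distance $a$ from a lattice row. Its direction is that of the segment turned by a multiple of $\pi/3$, and its speed is $1+O(\sqrt\delta)$ outside the discs of Lemma~\ref{clean}. Two consecutive segments border a common annular sector, in which $\nabla u$ is within $C\sqrt\delta$ of one rotation in mean square. By the trace theorem they are turned by the same angle. We normalize this angle to be zero, and then $u$ is a phase.

Its gradient extends by reflection to a curl-free field on $\Omega_*$. An interior cluster has $b\in\Lambda$. A cluster on a wall has $b\in\sqrt3\,\mathbb Z\mathbf n$, twice the jump of $u\cdot\mathbf n$. A corner cluster has $b=0$, by rotational symmetry.

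Extend $\nabla u$ by zero, so that its curl has mass $O(|Z|r_{j_0})$, and apply Proposition~\ref{rigid} on $\tri$. The resulting rotation is close to $I$, because $\nabla u$ is close to $I$ on trapezoids of total area $cL\gg Y$. Applying the proposition to $\tri$ together with a mirror image shows that this rotation is within $C\sqrt Y/L$ of its inverse. Thus
\[\int_{\Omega_*\cap\tri}|\nabla u-I|^2\leq CY .\]
There are $2n-m+1$ interior vertices. Adding the areas of the images of the faces, and using \eqref{Eup}, we get
\[\int_{\Omega_*\cap\tri}\det\nabla u=\frac{\sqrt3}4(2n-m)+am+O(Y)=|\tri|+O(Y).\]
Since $\det(I+G)=1+\tr G+\det G$, it follows that
\begin{equation}\label{trace}
\int_{\Omega_*\cap\tri}\tr(\nabla u-I)=O(Y).
\end{equation}

\emph{Step 3: dislocations persist up to scale $d$.} Let $j_*$ be the first level that either has $r_j>L/1000$, or is quiet with $b=0$ for every cluster. We claim that
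\begin{equation}\label{reach}
1+d\leq C_M\exp(C|Z|)\,r_{j_*}.
\end{equation}
In the first case this is clear. In the second, redefine $u$ linearly along radii in the discs of radius $2r_{j_*}$ about the barycentres, keeping the boundary conditions. This gives a phase $\tilde u$ on all of $\tri$, with bounded gradient.

Consider $\nabla u-\nabla\tilde u$ in one of these discs. Its integral along a chord that misses the holes of $\Omega_*$ is a sum of Burgers vectors, so it is $O(|Z|r_{j_0})$. In each coordinate direction the remaining chords have measure $O(|Z|r_{j_0})$. Hence \eqref{trace} holds for $\tilde u$ on $\tri$, with error $O(Y+|Z|^2r_{j_0}r_{j_*})$. By \eqref{div} with $\ve=0$, that integral has absolute value at least $cL\dist(\nu,\mathbb Z)\geq cd$. This proves \eqref{reach}.

\emph{Step 4: summation.} For quiet $j<j_*$, let $w_j$ be the sum of $\min(|b|^2,3)$ over the clusters in $\mathbb T$. An interior cluster occurs six times, and a wall cluster three times. So $w_j\geq6$. Equality holds only if $\tri$ contains exactly one cluster with $b\neq0$, and that cluster is interior with $|b|=1$. Otherwise $w_j\geq7$.

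The clusters do not change along a maximal run $j,\dots,j'$ of quiet levels below $j_*$. The annuli $A(2r_j,20r_{j'})$ about their barycentres are disjoint, also for different runs, and they miss the discs $B(z,\rho_0)$, $z\in Z$. There are at most $3|Z|+1$ runs. Apply Lemma~\ref{annulus} to at most seven annuli in each run, and use Lemma~\ref{clean} in the discs. We obtain
\begin{equation}\label{sum}
E\geq\kappa\log r_{j_*}+\Big(\frac M{12}-C\Big)|Z|+\frac\delta2n_b+c\operatorname{card}\{j:w_j\geq7\}-C_M .
\end{equation}
Fix $M$ large. Then \eqref{reach} and \eqref{sum} give \eqref{goal}.
\end{proof}

\section{The position of the dislocation}

Let $x_0$ have relative height $s$, and let $Lx$ be its signed distance from the vertical median. Thus $|x|<r/2$, where $r=1-s$. Put a dislocation with $b=\pm1$ at $x_0$, and put its mirror images in $\mathbb T$. Let $\hat G$ be the field on $\mathbb T$ with these circulations, mean zero and divergence-free stress. It respects the reflections, and
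\[\hat G=G_b(\cdot-x_0)+O(1/L)\quad\text{on }\tri .\]
Estimates of this kind are locally uniform in $(x,s)$. For any $N'$, adding a multiple of $I$ to $I+\hat G$ gives the gradient of a phase of type $(N',\ve)$, where $\ve$ is determined by $b$. By \eqref{div} the multiple is $(N'+\ve s-\nu)/L$.

Let $\Theta=\pi\sqrt3$ and $p_l(t)=(2t-1/l)e^{-lt}$, and define
\[\Psi(\xi,v)=\sum_{j\in\mathbb Z}\sum_{l\geq1}(-1)^{jl}p_l(\Theta|v-j|)\cos2\pi l\xi .\]

\begin{lemma}\label{renorm}
There is a continuous function $\mathcal R_0$ on $(0,1)$ with $\mathcal R_0(s)=\mathcal R_0(1-s)$ such that, for $R=o(L)$,
\[\int_{\tri\setminus B(x_0,R)}Q(\hat G)=\kappa\log\frac LR+\kappa\mathcal R(x,s)+o(1),\]
where
\[\mathcal R(x,s)=\mathcal R_0(s)+\Psi(x,r)-\tfrac12\Psi(x+\tfrac r2,0)-\tfrac12\Psi(x-\tfrac r2,0).\]
\end{lemma}

\begin{proof}
Let $\mathbf e$ be the vertical unit vector, and let $g$ run over the six symmetries of $\mathbb T$ generated by the reflections. The stress is $\cof D^2\Phi$, with $\Phi$ periodic and $\Delta^2\Phi=\pm8\pi\kappa\sum_g\partial_{g\mathbf e}\delta_{gx_0}$. The determinant in \eqref{airy} integrates to a boundary term, which tends to a constant. Hence, up to a constant,
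\[\mathcal R=-4\pi\sum_{g\neq1}\partial_{\mathbf e}\partial_{g\mathbf e}\mathcal B(x_0-gx_0),\]
where $\mathcal B$ is the Green function of $\Delta^2$ on the torus.

Scale the shortest periods, which are normal to the walls, to length one. Let $\xi$ be a coordinate along such a period, and $\eta=v\sqrt3/2$ the coordinate across it. The row of poles on $\eta=0$ contributes
\[\sum_{l\geq1}\frac{(1+2\pi l|\eta|)\,e^{-2\pi l|\eta|}\cos2\pi l\xi}{2(2\pi l)^3}\]
to $\mathcal B$, apart from a function of $\eta$. Successive rows are shifted by $\frac12$. Summing over the rows, $-4\pi(\frac12\partial_\xi^2-\frac32\partial_\eta^2)\mathcal B$ equals $\Psi(\xi,v)$ plus an even function of $v$ with period one.

The two rotations together contribute this expression at $(\xi,v)=(x,r)$. The reflections in the slanted sides contribute $-4\pi(\frac34\partial_\eta^2-\frac14\partial_\xi^2)\mathcal B$ at $(\frac r2\pm x,0)$. The reflection in the bottom contributes $4\pi\partial_\xi^2\mathcal B(s,0)$, which is unchanged by $s\mapsto1-s$.
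\end{proof}

Put $\mathcal R_*(s)=\inf_x\mathcal R(x,s)$ and $D(h)=\mathcal R(0,1-h)-\mathcal R(0,h)$. Note that $\sigma/\kappa=1.3087\ldots$.

\begin{lemma}\label{threshold}
For $s\leq\frac34$, the function $\mathcal R(x,s)$ is strictly increasing in $|x|$. The equation $D(h)=\sigma/\kappa$ has exactly one root $h_*$ in $(0,1)$, and $0.31<h_*<0.32$. The difference $\mathcal R_*(1-h)-\mathcal R_*(h)$ is greater than $\sigma/\kappa$ for $h<h_*$, and smaller for $h>h_*$.
\end{lemma}

\begin{proof}
Put $X=\cos2\pi x\in(\cos\pi r,1]$, $t=\Theta r$ and $t'=\Theta s$. Then $\partial_X\mathcal R=I_1+I_2+I_3+I_4$, where
\begin{gather*}
I_1=-\frac1{2(X-\cos\pi r)},\qquad I_2=\frac{t\sinh t}{(\cosh t-X)^2}-\frac1{2(\cosh t-X)},\\
I_3=\frac1{2(\cosh t'+X)}-\frac{t'\sinh t'}{(\cosh t'+X)^2}.
\end{gather*}
Here $I_1$ comes from $j=0$ in the last two terms of $\mathcal R$. The terms $I_2$ and $I_3$ come from $j=0$ and $j=1$ in $\Psi(x,r)$, and $I_4$ is the rest. We bound remainders by $|\partial_X\cos2\pi lx|\leq l^2$.

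First, $I_1+I_2\leq0$. Indeed, $(\cosh t-X)^2(I_1+I_2)$ increases with $X$. At $X=1$, with $y=t/2$, the claim follows from
\[4y\coth y-1\leq3+\tfrac43y^2\leq\sinh^2y\,/\sin^2(y/\sqrt3).\]

Let $\frac14\leq s\leq\frac34$. Then
\[-I_3\geq\frac{2t'\tanh(t'/2)-1}{4\cosh^2(t'/2)}>0.098,\]
since the middle expression is log-concave and has end values $0.099\ldots$ and $0.112\ldots$. Also $|I_4|\leq0.0857|\cos\pi r|+0.0024+0.0156<0.08$. So $\partial_X\mathcal R<0$.

Let $s\leq\frac14$. Then $I_1+I_3\leq-t'\sinh t'/(\cosh t'+1)^2\leq-4s^2$. The other terms of $\mathcal R-\mathcal R_0$ are
\[\sum_{j,l\geq1}(-1)^{(j+1)l}\big[p_l(\Theta(j-s))+p_l(\Theta(j+s))-2p_l(\Theta j)\cos\pi ls\big]\cos2\pi lx .\]
Their derivative in $X$ is at most
\[s^2\sum_{j,l\geq1}l^2\big[\Theta^2p_l''(\Theta(j-\tfrac14))+\pi^2l^2p_l(\Theta j)\big]\leq(2.01+0.80+0.13)s^2,\]
where the three numbers bound the terms $(j,l)=(1,1)$, $(1,2)$ and the rest. Again $\partial_X\mathcal R<0$.

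For $s\geq\frac34$ we have $I_3<0$ and $|I_4|<0.14$, while $X>0.7$. Hence $\mathcal R_*(s)\geq\mathcal R(0,s)-0.05$.

With $\chi(t)=\log\tanh(t/2)+2t/\sinh t$, we have
\begin{equation}\label{D}
D(h)=\log\cot\frac{\pi h}2+\sum_{j\in\mathbb Z}(-1)^j\chi(\Theta|h-j|)
-4\sum_{j\geq1}\sum_{l\text{ odd}}(-1)^jp_l(\Theta j)\cos\pi lh .
\end{equation}
Let $D_0=\log\cot(\pi h/2)+\chi(\Theta h)-\chi(\Theta(1-h))$. Note that $\chi'(t)=(3-2t\coth t)/\sinh t<0$ for $t\geq\Theta/4$. On $[\frac14,\frac34]$ this gives $D_0'\leq-\pi$, while $|(D-D_0)'|<1$. So $D$ decreases there, and \eqref{D} gives
\[D(0.31)=1.327\ldots,\qquad D(0.32)=1.261\ldots .\]
On $(0,\frac14]$ the function $D_0$ decreases too, because $\cot(\pi h/2)\tanh(\Theta h/2)$ and $t/\sinh t$ do. As $D_0(\frac14)>1.6$ and $D-D_0>-0.09$, we have $D>1.5$ on this interval. Together with $D(1-h)=-D(h)$, these bounds prove the remaining claims.
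\end{proof}

\section{Optimal sets of $n$-means}

The two types have the same logarithmic cost. Type $-$ has one more base, which is worth $\sigma$. For $h<\frac12$, however, its dislocation has to sit in the narrower part of the triangle. The balance between these effects decides the type. Lengths are still measured in $\tri$, where the spacing is one.

\begin{theorem}\label{main2}
Fix $K$ and $\eta>0$. There is a constant $C$ such that the following holds for all large $n$ with $\eta\leq h\leq1-\eta$ and $|h-h_*|\geq\eta$, and for every optimal set of $n$-means with $k\leq K$. Put
\[(N',\ve)=\begin{cases}(N,+1)&\text{if }h<h_*,\\(N+1,-1)&\text{if }h>h_*,\end{cases}
\qquad J=N'-\big|n-\tfrac12N'(N'+1)\big| .\]
After a rotation of the triangle, there are at most $C$ discs of radius at most $C$ with these properties.

$(i)$ Outside the discs, the set is the zero set of a phase $u$ of type $(N',\ve)$ with $|\nabla u-I|\leq\frac1{20}$. If the $j$th row misses the discs, it has $j$ sites for $j<J-C$, and $j+\ve$ sites for $j>J+C$.

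$(ii)$ Exactly one disc is a dislocation. It lies within $o(L)$ of the point of the vertical median at relative height $|\nu-N'|$.
\end{theorem}

\begin{proof}
It suffices to prove this along a subsequence of any given sequence of such sets. Until the last step, $(N',\ve)$ denotes the type that actually occurs.

\emph{Step 1: one dislocation.} By \eqref{Eup}, \eqref{reach} and \eqref{sum}, the numbers $n_b$, $|Z|$ and $\operatorname{card}\{j:w_j\geq7\}$ are bounded, and $r_{j_*}\geq cL$. Along a subsequence, the bad vertices and all the modifications of Section~4 lie in boundedly many discs $B(z,\rho)$. Here $\rho$ is a large constant, the family is symmetric, and the distances between the centres in $\mathbb T$ tend to infinity.

Since $w_j=6$ at all but boundedly many levels, exactly one of the discs in $\tri$ is a dislocation. It is interior and has $|b|=1$. Let $x_0$ be its centre, and rotate the triangle so that $b=\pm1$. Extend the phase over the other discs. Then \eqref{div} and \eqref{trace} give $\nu=N'+\ve s+o(1)$. So there are two possibilities:
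\begin{equation}\label{two}
(N',\ve)=(N,1),\ s=h+o(1),\qquad\text{or}\qquad(N',\ve)=(N+1,-1),\ s=1-h+o(1).
\end{equation}
Moreover, $x_0$ is at least $cL$ from the slanted sides. Otherwise it would form with its mirror image a wall cluster with $|b|^2=3$, at an unbounded number of levels.

\emph{Step 2: the elastic field.} Let $\tri_\rho$ be $\tri$ minus the discs $B(z,\rho)$. On $\tri_\rho$ write
\[\nabla u=I+\hat G+\nabla f .\]
Then $f$ is single-valued, and $f\cdot\mathbf n$ is constant on each side of $\tri$. Extend $f$ over the discs with bounded gradient and the same boundary conditions. Every Lipschitz field with these boundary conditions satisfies
\begin{equation}\label{orth}
\int_\tri Q(\hat G,\nabla f)=0 .
\end{equation}
Indeed, this holds for dilations, because $\tr\hat G$ has mean zero. After subtracting a dilation and a translation, $f$ extends by reflection to $\mathbb T$, where the stress of $\hat G$ is divergence-free.

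Apply Lemma~\ref{tangent} with $H=\hat G$. By Lemma~\ref{renorm} and \eqref{orth},
\[e(\tri_\rho)\geq\kappa\log L+c\int_\tri\omega(I+\nabla f)-\frac C\rho\int_\tri|\nabla f|^2-C_\rho .\]
Proposition~\ref{rigid} gives $\int|\nabla f|^2\leq C\int\omega(I+\nabla f)$. Here the rotation is close to $I$ by Step~2 of Theorem~\ref{main1}, and its angle is controlled by the trace theorem, since $f\cdot\mathbf n$ is constant on a side. Taking $\rho$ large and using \eqref{Eup}, we conclude that
\[\int_\tri|\nabla f|^2\leq C .\]
In particular, only boundedly many faces have $|\nabla u-I|>\frac1{20}$.

By pigeonholing dyadic annuli, choose $R\to\infty$ so slowly that $R\leq L^{1/4}$, that $R$ is negligible compared with the distances between the centres, and that $\int|\nabla f|^2\to0$ on the annulus $A(R/2,4R)$ about every centre. By Poincar\'e's inequality, we can cut $f$ off to a constant inside each $B(z,R)$, keeping the boundary conditions. Outside these discs, this changes $\nabla f$ only on the annuli, by $o(1)$ in $L^2$. Apply \eqref{orth} to the new field, and then use Lemma~\ref{tangent} again. If $(x,s)$ are the coordinates of $x_0$, we get
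\begin{equation}\label{outer}
e(\tri_R)\geq\kappa\log\frac LR+\kappa\mathcal R(x,s)-o(1).
\end{equation}

\emph{Step 3: a competitor with the same cores.} Let $(N_1,\ve_1)$ be either type in \eqref{two}, and put $s_1=|\nu-N_1|$. We shall choose a point $x_1$ within $o(L)$ of the point of the median at relative height $s_1$, and at least $\sqrt L$ from all the centres. Let $u_1$ be the phase of Section~5 with type $(N_1,\ve_1)$ and dislocation at $x_1$. Its dilation term is $o(1/L)$.

Start from the zero set of $u_1$. Insert into it a congruent copy of each \emph{core} $\alpha\cap B(z,3R/2)$, placed by an isometry $g_z$ as follows.
\begin{itemize}
\item For $z\neq x_0$, take a bounded translation that makes the constant terms of $u$ and $u_1\circ g_z$ on the surrounding annulus agree modulo $\Lambda$. On a wall, the boundary condition allows this translation to be tangential. At a corner, the two boundary conditions determine the constant term, so $g_z$ is the identity.
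\item For $z=x_0$, take $g_z(y)=x_1\pm(y-x_0)$, with the minus sign if the type changes. Since $G_b$ is odd, this carries the singular part of $\nabla u$ to that of $\nabla u_1$. We require the constant terms of $\pm u$ and $u_1\circ g_z$ to agree modulo $\Lambda$. This condition has the form $x_1+c(x_1)\in\Lambda$ with $|\nabla c|=O(1/L)$. So the admissible points $x_1$ form a slightly deformed lattice.
\end{itemize}
On each annulus $A(3R/2,2R)$, interpolate with a smooth cutoff between the two positions of the site that has a given label in $\Lambda$. The mismatch of the two phases is $f$ minus a constant, plus a term with gradient $o(1/R)$. By Poincar\'e's inequality, the interpolation changes the strains by $o(1)$ in $\ell^2$. So all these faces are regular, and their total energy changes by $o(1)$. By Note~\ref{sample}, the energy of the new set outside its discs of radius $R$ is
\[\kappa\log\frac LR+\kappa\mathcal R(0,s_1)+o(1).\]

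If $x_1$ is within $O(1)$ of the height $s_1L\sqrt3/2$, counting by rows gives $n+O(R^2+\log L)$ sites. Moving $x_1$ up by one row of admissible points changes the number of sites by exactly $\ve_1$. Hence a shift of size $o(L)$ gives exactly $n$ sites.

\emph{Step 4: comparison.} The cores contribute identical amounts to $E$, and to the corner term of \eqref{FE}, in the two sets. The numbers of bases are $3N'+\ve$ and $3N_1+\ve_1$, plus the same correction from the cores. Optimality and \eqref{outer} therefore give
\[\kappa\mathcal R(x,s)-\sigma(3N'+\ve)\leq\kappa\mathcal R(0,s_1)-\sigma(3N_1+\ve_1)+o(1).\]
The number $3N'+\ve$ is $3N+1$ for the first type in \eqref{two}, and $3N+2$ for the second. Take for $(N_1,\ve_1)$ the type in the statement, so that $s_1<\frac34$. By Lemma~\ref{threshold}, $\alpha$ has that type and $x\to0$.

Finally, add discs covering the faces where $|\nabla u-I|>\frac1{20}$. Counting the zeros of $u$ shows that $|n-N'(N'+1)/2|+O(1)$ rows pass below the dislocation. This identifies $J$, and the proof is complete.
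\end{proof}

To compare with \cite{DR}, we make the notion of rows precise. Choose any side of the triangle as the bottom. A set is \emph{arranged in rows} if it is divided into sequences, numbered from the top, such that the following hold.
\begin{enumerate}
\item[(a)] Consecutive sites of a row have adjacent cells, and the segment between them is inclined at less than $45^\circ$.
\item[(b)] Any other two adjacent cells belong to consecutive rows, and the site in the later row is lower.
\item[(c)] The cells with a base on the left side, on the right side and on the bottom are those of the first sites, the last sites and the last row, respectively.
\end{enumerate}
No closeness to a lattice is assumed.

\begin{cor}\label{fail}
Let $\eta>0$. For all large $n$ with $h_*+\eta\leq h\leq1-\eta$, no optimal set of $n$-means is arranged in rows with the lengths of type $+$. Consequently, the arrangement of \cite[Conjecture 6.2]{DR} is not optimal for a set of $n$ of lower density at least $\frac12-h_*>0.18$.
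\end{cor}

\begin{proof}
Such a set would have $m=3N+1$, so Theorem~\ref{main2} would apply and give $\ve=-1$. Outside the discs, the segments between neighbouring sites are within $3^\circ$ of the directions of the sides of $\tri$. By (a), the given rows follow the lattice lines parallel to the chosen bottom. By (b), the row number increases by one from each such line to the next.

Thus the component of $u$ normal to the chosen bottom is single-valued around the dislocation. The Burgers vector is therefore parallel to that side, which is the bottom side of Theorem~\ref{main2}. The two numberings of the rows differ by a constant. Hence the length of a row minus its number changes by $-1$ between the rows near the top and the rows near the bottom that miss the discs. For type $+$ it changes by $+1$, a contradiction.

The conjectured arrangement is of type $+$ when $h<\frac12-o(1)$. For $n=N(N+1)/2+j$ with $0\leq j\leq N$, we have $h=j/(N+1)+O(1/N)$. So $h$ is equidistributed, and letting $\eta\to0$ gives the density.
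\end{proof}

\begin{note}
The numerical search in \cite{DR} reported an unexpected number of rows at $n=12$. There $h\approx0.42$, which lies between $h_*$ and $\frac12$. Our results are asymptotic and prove nothing about this particular value.
\end{note}

By \eqref{FE}, an extra boundary cell gains $\sigma$, and the defects that make room for it cost energy. We have shown that defects have a positive cost, but not that it exceeds this gain. The following statement would remove the hypothesis from Theorem~\ref{main2}, and would make the error in Theorem~\ref{main1} equal to $O(n^{-2})$.

\begin{conj}
Every optimal set of $n$-means for the equilateral triangle has at most $3\sqrt{2n}+O(1)$ cells along the boundary.
\end{conj}

\end{document}
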